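\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}

\title{Grokking Every Finite Group from $\widetilde O(N^{3/2})$ Examples:\\ Representations, Diversification, and a Benign Landscape}
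\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained on part of a multiplication table first memorize it and later generalize, with weights organized by the representations of the group. We prove this whole sequence of events for every finite group, from a vanishing fraction of its table. The model is a multi-head bilinear network with orthonormal embeddings, trained in the small-logit regime with weight decay and two penalties that make no reference to the group. For a group of order $N$ and $O_\delta(N^{3/2}\sqrt{\log N})$ random examples, we show that \emph{every} second-order stationary point has test accuracy at least $1-\delta$. At each such point the heads approximately split the regular representation into subrepresentations, and the rescaled logits approximate the one-hot label. Gradient flow from random initialization passes through a plateau with perfect training accuracy and vanishing test accuracy, and then converges to one of these points. Perturbed gradient descent finds an equally good solution in polynomially many steps. The proof uses a spectral gap for the associativity constraints in the sample and an explicit family of escape directions that works for all groups.
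\end{abstract}

\section{Introduction}

Grokking was discovered by training networks on randomly chosen entries of operation tables, among them addition modulo a prime and composition in $S_5$ \citep{power}. Reverse engineering then found Fourier modes in the weights for the first task \citep{nanda}, and group representations for the second \citep{chughtai}. These experiments pose a precise mathematical problem. A network sees a small part of a table whose rows and columns carry arbitrary names, and gradient training somehow recovers the algebra behind it.

He, Wang, Chen and Yang \citep{he1} described a mechanism for modular addition. Each neuron selects a frequency, the layers align, and a diversified population votes for the correct sum. A sequel extends the feature-learning analysis to arbitrary finite groups \citep{he2}. The theorems of both papers concern training on the \emph{complete} table, where there is nothing to generalize to, and the account of grokking in \citep{he1} is experimental. Their three questions therefore remain to be answered when most of the table is hidden.
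\begin{enumerate}
\item[(Q1)] \textbf{Mechanism.} Which property of the learned features makes the network correct on unseen pairs?
\item[(Q2)] \textbf{Optimization.} Does gradient training reach such features, and from how many examples?
\item[(Q3)] \textbf{Grokking.} Does the same training run memorize before it generalizes?
\end{enumerate}
We answer all three for every finite group. The main change to the model is to replace each scalar neuron by a wide bilinear \emph{head}.

\begin{theorem}[Informal]\label{thm:informal}
For every $\delta>0$ there is $C(\delta)$ with the following property. Let $G$ be any group of order $N$, and train the network of \S\ref{sec:prelim} on $n$ random entries of its table, where
\[
C(\delta)\,N^{3/2}\sqrt{\log N}\le n\le N^2/2 .
\]
With high probability, every second-order stationary point of the training objective has test accuracy at least $1-\delta$, and its heads approximately decompose the regular representation of $G$. Gradient flow from random initialization first memorizes the sample and then converges to such a point.
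\end{theorem}

For (Q1), we define a diversification condition for heads and show that it turns a sparse sample into an approximation of the whole table (Proposition \ref{prop:mech}). For (Q2), we prove that the condition holds at all second-order stationary points (Theorem \ref{thm:main} and Corollary \ref{cor:conv}). Diversification is thus a consequence of optimality and needs no fortunate initialization. For (Q3), we exhibit the memorization plateau (Proposition \ref{prop:plateau}). The hyperparameters do not depend on the structure of the group. The results apply equally to cyclic groups, symmetric groups, and groups with irreducible representations of dimension about $\sqrt N$.

\paragraph{Scope.} The theorem concerns a regularized bilinear network. It does not cover the ReLU networks used in the experiments of \citep{he1}. With cross-entropy we require small logits, as do the feature-learning analyses in \citep{he1,he2}; with the average-margin loss there is no such restriction. The exponent $3/2$ needs one penalty weight to be close to a critical value, and a fixed weight gives the exponent $5/3$. We prove no lower bound on the sample size and no convergence rate for the unperturbed flow.

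\subsection{Related Work}

\paragraph{Learning Group Operations.} Morwani et al.\ \citep{morwani} characterize maximum-margin quadratic networks on the full table. For modular addition, Mohamadi et al.\ \citep{mohamadi} show that permutation-equivariant kernel methods need a constant fraction of the table. They also show that $\widetilde O(p^{5/3})$ examples suffice for networks with large $\ell_\infty$-normalized margin, and give experimental evidence that training finds such networks. Tian \citep{tian} shows that the local maxima of a neuron's energy attached to a $d$-dimensional representation persist with $\widetilde O(d^2N)$ examples, which does not exclude other local maxima. Kim \citep{kim} solves the dynamics for modular addition from a symmetric initialization. Huh \citep{huh} asks whether global minimizers of a different, flatness-regularized objective recover a group table exactly from $O(N\log N)$ entries; we do not settle that problem. None of these works shows that training from random initialization learns a general group from $o(N^2)$ entries.

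\paragraph{Spectral Methods and Benign Landscapes.} Our proof compares pairs of examples that share a label. Liu et al.\ \citep{liu} introduced such ``parallelograms'' in an effective theory of grokking. Pairing constraints also underlies sum-of-squares tensor completion \citep{barak} and Kikuchi methods \citep{wein}. The exponent $3/2$ is the one obtained in \citep{barak}, and it is also the collapse threshold of random triangular groups \citep{zuk}. Ding et al.\ \citep{ding} use overparameterization to improve gradient methods for tensor PCA. Commuting matrices are a standard tool for simultaneous block diagonalization \citep{maehara}. We borrow the derivation of dual feasibility from excess width \citep{burer,journee}, and the device of summing a Hessian over a family of directions \citep{mei,mcrae}. Our lifted problem remains nonconvex, and the main work is to analyze it on a sparse sample.

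\paragraph{Notation.} The letters $C,C_0,\vt_0$ denote positive absolute constants, and $C$ may change from line to line. We write $x\lesssim y$ or $x=O(y)$ for $|x|\le Cy$. The order $\preceq$ is the positive semidefinite (PSD) order, and $\diag X$ is the diagonal part of $X$. For matrices with $2N$ rows we use
\[
\ip{X}{X'}=\frac{\tr(X^\top X')}{2N},\qquad \|X\|^2=\ip XX,\qquad \tau(X)=\frac{\tr X}{2N}.
\]
The unnormalized Frobenius norm is $\|\cdot\|_F$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Group Composition.} Let $G$ be a group of order $N$. Each pair $(a,b)\in G^2$ enters the training set $\Omega$ independently with probability $q$, with label $ab$. The expected sample size is $n=qN^2$, and the remaining pairs form the test set. Let $\Omega_c=\{(a,b)\in\Omega:ab=c\}$.

\paragraph{Multi-Head Bilinear Network.} There are $H$ heads of width $r$. Head $h$ embeds the operands as $u_{h,a},v_{h,b}\in\R^r$ and has a readout $\Xi_{h,c}\in\R^{r\times r}$ for each class $c$. The logits are
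\begin{equation}\label{eq:net}
f(a,b)[c]=\sum_{h=1}^H u_{h,a}^\top\,\Xi_{h,c}\,v_{h,b}.
\end{equation}
Since $4xy=(x+y)^2-(x-y)^2$, this is a quadratic network on trainable embeddings, with a fixed sparse hidden layer. For $r=1$, a head is the cross term of a neuron in \citep{he2}.

Let $U_h,V_h\in\R^{N\times r}$ hold the embeddings as rows. We store $u_{h,a}$ in row $a$ and $v_{h,b}$ in row $b^{-1}$, which is only a bookkeeping convention for the analysis. The concatenated embeddings $U=[U_1,\dots,U_H]$ and $V=[V_1,\dots,V_H]$ are constrained by
\[
UU^\top=VV^\top=I_N .
\]
Gradients and Hessians are Riemannian, for the Frobenius metric on this manifold. A \emph{second-order stationary point} has zero gradient and PSD Hessian. Every local minimum is one.

\paragraph{Training Objective.} All parameters are trained on
\begin{equation}\label{eq:obj}
L(U,V,\Xi)=\sum_{(a,b)\in\Omega}\ell\big(f(a,b),ab\big)+\frac\lambda2\|\Xi\|_F^2+\frac1\lambda\big(\cR_{\rm dec}+\cR_{\rm bal}\big).
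\end{equation}
The loss $\ell$ is either cross-entropy or the average-margin loss $\ell_{\rm AM}(z,c)=-z[c]+N^{-1}\sum_{c'}z[c']$ \citep{morwani,he1}. The penalties are
\begin{align*}
\cR_{\rm dec}&=\frac{1-\kappa}4\sum_{h,c}\bigg(\Big\|\sum_{(a,b)\in\Omega_c}u_{h,a}u_{h,a}^\top\Big\|_F^2+\Big\|\sum_{(a,b)\in\Omega_c}v_{h,b}v_{h,b}^\top\Big\|_F^2\bigg),\\
\cR_{\rm bal}&=\frac{\kappa Hq^2}8\sum_h\big(\|U_h\|_F^2+\|V_h\|_F^2\big)^2 .
\end{align*}
The first is an uncentered class-wise decorrelation penalty, in the spirit of \citep{cogswell,choi}. The second balances the load between heads.

\begin{assumption}[Parameters]\label{as}
For some $\vt\in(0,\vt_0]$,
\[
q\le\frac12,\qquad \frac1H\le\kappa\le\frac14,\qquad qH\ge\frac1\vt,\qquad H^2\le\vt N,\qquad \kappa H\log N\le\vt q^2N .
\]
The width satisfies $N<r\le N^2$. For the average-margin loss, $\lambda>0$ is arbitrary. For cross-entropy, $\lambda\ge N^{C_0}$.
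\end{assumption}

With $H=\lceil 1/(\vt q)\rceil$, the last two displayed inequalities hold in both of the following cases:
\begin{equation}\label{eq:regimes}
\kappa=\frac1H,\ \ n\ge C(\vt)N^{3/2}(\log N)^{1/2};\qquad\qquad \kappa=\frac14,\ \ n\ge C(\vt)N^{5/3}(\log N)^{1/3}.
\end{equation}

The objective is strongly convex in $\Xi$. We write $\Xi^\star(U,V)$ for the optimal readout and $J(U,V)=L(U,V,\Xi^\star(U,V))$.

\section{Mechanistic Interpretation of the Learned Model}

Each head is described by its Gram matrices $P_h=U_hU_h^\top$ and $Q_h=V_hV_h^\top$. We identify a pair $(P,Q)$ of symmetric $N\times N$ matrices with the block-diagonal matrix of size $2N$, and set $X_h=(P_h,Q_h)$. Then $X_h\succeq0$ and $\sum_hX_h=I$.

Let $T_g$ be the left regular representation, $T_ge_x=e_{gx}$. Let $\cM$ be the space of pairs $(M,M)$ with $M$ symmetric and commuting with every $T_g$. We write $M$ for such a pair. The orthogonal projection onto $\cM$ is the group average
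\[
\Pi(P,Q)=\frac1{2N}\sum_{g\in G}T_g^\top(P+Q)T_g .
\]
Put $X^\perp=X-\Pi X$, $M_h=\Pi X_h$ and $t_h=\tau(X_h)$. The matrices $M_h$ are PSD, sum to $I$, and have constant diagonal $t_h$. In particular $\sum_h\|M_h\|^2\le1$, with equality exactly when they are mutually orthogonal projections.

\begin{definition}[Diversification]\label{def:div}
The embeddings are \emph{$\delta$-diversified} if
\[
\underbrace{\sum_h\|X_h-M_h\|^2\le\delta^2q}_{\text{alignment}},\qquad
\underbrace{\sum_h\|M_h\|^2\ge1-\delta}_{\text{specialization}},\qquad
\underbrace{\sum_ht_h^2\le\delta q}_{\text{balance}}.
\]
\end{definition}

To interpret this, let $\widehat M_h$ be the spectral projection of $M_h$ onto eigenvalues above $1/2$. Its range is a subrepresentation of $\R^G$. Specialization says $\sum_h\tau(M_h(I-M_h))\le\delta$. Since $\min(p,1-p)^2\le p(1-p)$ and $\min(p,1-p)\le2p(1-p)$ on $[0,1]$,
\[
\sum_h\|X_h-\widehat M_h\|^2\le2\delta,\qquad \tau\Big(\Big|I-\sum_h\widehat M_h\Big|\Big)\le2\delta .
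\]
So the two embeddings of a head approximately span the same subrepresentation, and the heads together approximately fill the regular representation. For $G=\mathbb Z_p$, the $\widehat M_h$ project onto sinusoids with disjoint sets of frequencies.

Throughout, the \emph{good event} is the event of Lemma \ref{lem:data}. It depends only on $\Omega$ and has probability at least $1-1/N$.

\begin{proposition}[Diversified heads generalize]\label{prop:mech}
Suppose that Assumption \ref{as} and the good event hold, and let $\delta\in[\sqrt\vt,1]$. For all $\delta$-diversified embeddings, the network with readout $\Xi^\star$ satisfies
\begin{equation}\label{eq:mse}
\frac1{N^2}\sum_{a,b\in G}\Big\|\frac\lambda q\,f(a,b)-e_{ab}\Big\|_2^2\le C\delta .
\end{equation}
On all but a $C\delta$ fraction of the test set, the correct entry of $(\lambda/q)f(a,b)$ exceeds every other entry by at least $1/2$.
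\end{proposition}

The proof is in \S\ref{ap:mech}. The optimal readout applies the filter $F\mapsto\sum_hP_hFQ_h$ to the observed part of each permutation matrix $T_c$. Alignment and specialization make the filter preserve $T_c$, and balance makes it remove the sampling noise. The bound is uniform, so the embeddings may depend on the sample in any way.

\section{Training Dynamics for Feature Emergence}

\subsection{Background: The Energy of the Gram Matrices}

Define self-adjoint operators $\cL$ and $\cD$ on pairs $X=(P,Q)$ by
\begin{align*}
\ip X{\cL X}&=\frac1{2q^2N^2}\sum_c\ \sum_{(a,b),(a',b')\in\Omega_c}\big(P(a,a')-Q(b^{-1},b'^{-1})\big)^2,\\
\ip X{\cD X}&=\frac1{2q^2N^2}\sum_c\ \sum_{(a,b),(a',b')\in\Omega_c}\big(P(a,a')^2+Q(b^{-1},b'^{-1})^2\big).
\end{align*}
These are the Laplacian and the degree operator of a graph on Gram entries. Each edge records an identity $ab=a'b'$ in the sample. By associativity $a^{-1}a'=bb'^{-1}$, so $\cL$ vanishes on $\cM$ for every sample. The graph has typical degree $q^2N$, which is the source of the threshold $N^{3/2}$.

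Let $A(a,x)=\one\{(a,x^{-1})\in\Omega\}$, and put
\[
\tilde A=\frac1{qN}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad \cC X=\tilde AX\tilde A .
\]
Lemma \ref{lem:reduce} shows that minimizing $J$ amounts, up to a negligible error, to maximizing
\begin{equation}\label{eq:energy}
\Psi=\frac12\sum_h\ip{X_h}{\cB X_h},\qquad \cB X=-\cL X+\kappa\cD X-\cC X-\kappa H\tau(X)I .
\end{equation}
The first term favors alignment, the second specialization, and the last balance. The term $\cC$ comes from the centering in the loss and is small.

\subsection{Every Second-Order Stationary Point Generalizes}

\begin{theorem}[Main theorem]\label{thm:main}
Let $G$ be any finite group, and suppose that Assumption \ref{as} and the good event hold. Then all embeddings with
\begin{equation}\label{eq:sosp}
\lambda\Hess J(U,V)\succeq-\frac1N
\end{equation}
are $\delta$-diversified, with $\delta=C\vt^{1/8}$. In particular, every second-order stationary point of $L$ satisfies \eqref{eq:mse} and has test accuracy at least $1-C\vt^{1/8}$.
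\end{theorem}

The proof is in \S\ref{ap:main} and has two parts. First, since $r>N$, condition \eqref{eq:sosp} implies that no other decomposition of the identity improves $\Psi$ to first order. Comparison with $(I/H)_h$ gives balance. Comparison with the group average $(M_h)_h$ gives alignment.

Second, suppose that an irreducible subspace is shared between several heads. We perturb the embeddings so that one head takes more of it and the others give it up. A single such move need not help, because the matrices $M_h$ need not commute. In the sum over all heads and irreducible subspaces, however, the unfavorable terms cancel. What remains is the curvature $4\kappa\sum_h\tau(M_h(I-M_h)^2)$, which is small only if the heads have specialized.

\subsection{Convergence of Training}

We initialize $U$ and $V$ independently and uniformly among matrices with orthonormal rows. We draw $\Xi$ uniformly from the Frobenius ball of radius $\lambda^{-2}$.

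\begin{corollary}\label{cor:conv}
Suppose that Assumption \ref{as} and the good event hold, and let $\delta=C\vt^{1/8}$.
\begin{enumerate}
\item[(i)] Almost surely, gradient flow on $L$ converges as $t\to\infty$. Its limit is $\delta$-diversified, satisfies \eqref{eq:mse}, and has test accuracy at least $1-C\delta$.
\item[(ii)] From any starting point, with probability at least $1-1/N$, perturbed Riemannian gradient descent on $\lambda J$ visits embeddings with the same properties (for the readout $\Xi^\star$) within $N^{O(1)}$ gradient evaluations.
\end{enumerate}
\end{corollary}

\section{Grokking: Memorization Comes First}

The balanced point $X_h=I/H$ is a lookup table. It identifies every training label and carries no information about test labels. Random wide embeddings start close to it. For large $\lambda$ the readout relaxes at rate $\lambda$, while the embeddings move at a rate proportional to $1/\lambda$.

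\begin{proposition}[Memorization plateau]\label{prop:plateau}
Consider any sequence of groups with $N\to\infty$ and parameters satisfying Assumption \ref{as}, with $r\ge N\log^2N$ and $\lambda\ge N^{C_0}$. With probability $1-o(1)$, gradient flow on $L$ has training accuracy $1$ and test accuracy $o(1)$ at all times
\[
t\in\big[\lambda^{-1}\log\lambda,\ \lambda^{1/2}\big].
\]
\end{proposition}

By Corollary \ref{cor:conv}, the same run has test accuracy at least $1-C\delta$ at all sufficiently large times. Together with \eqref{eq:regimes}, this gives Theorem \ref{thm:informal}. Both results are proved in \S\ref{ap:dyn}.

\section{Conclusion}

For a regularized bilinear network, $\widetilde O(N^{3/2})$ random products force every stable solution to approximately decompose the regular representation of the group. Gradient training finds such a solution after a period of memorization. The argument needs no frequency-by-frequency description of the trajectory, which is why it applies to all finite groups. It remains open whether the two penalties can be replaced by the implicit bias of a standard optimizer, and whether the result extends to cross-entropy with large logits.

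\appendix

\section{Preliminary Lemmas and Proof of Proposition \ref{prop:mech}}

Let $\xi_{c,x}=\one\{(cx,x^{-1})\in\Omega\}$. These are independent Bernoulli$(q)$ variables. Let $D_c$ be the diagonal matrix with entries $(\xi_{c,x})_x$, and put
\[
Y_c=T_cD_c,\qquad \bar Y_c=Y_c-A/N,\qquad\text{so that}\quad A=\sum_cY_c .
\]
The logit $f(a,x^{-1})[c]$ is the $(a,x)$ entry of $F_c=\sum_hU_h\Xi_{h,c}V_h^\top$, and the correct one-hot labels form the matrices $T_c$.

We use two elementary facts repeatedly:
\begin{align}
B_i\succeq0\ \text{ for all }i\quad&\Longrightarrow\quad\sum_i\|B_i\|^2\le\Big\|\sum_iB_i\Big\|^2,\label{eq:f1}\\
\sum_iS_iS_i^\top\preceq I\quad&\Longrightarrow\quad\Big\|\sum_iS_iB_i\Big\|^2\le\sum_i\|B_i\|^2 .\label{eq:f2}
\end{align}
The first holds because PSD matrices have nonnegative inner products. The second holds because the block row $[S_1,S_2,\dots]$ is a contraction.

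\subsection{Reduction to the Energy}

\begin{lemma}\label{lem:reduce}
Let $\Xi^\circ_{h,c}=U_h^\top\bar Y_cV_h$. Under Assumption \ref{as}, $\|\lambda\Xi^\star-\Xi^\circ\|_F\le1/N$ and
\[
\lambda J=\mathrm{const}-q^2N^2\,\Psi+\mathsf{Err},
\]
where the derivatives of $\mathsf{Err}$ of orders one to three have norm at most $1/N$.
\end{lemma}

\begin{proof}
Write $\tilde\Xi=\lambda\Xi$ and $\tilde f=\lambda f$. The total average-margin loss is $-\sum_c\tr(\bar Y_c^\top F_c)$. Completing the square gives, for this loss,
\[
\lambda L=\frac12\|\tilde\Xi-\Xi^\circ\|_F^2-\frac12\sum_{h,c}\tr(P_h\bar Y_cQ_h\bar Y_c^\top)+\cR_{\rm dec}+\cR_{\rm bal}.
\]
For a pair $X=(P,Q)$,
\[
\sum_c\tr(P\bar Y_cQ\bar Y_c^\top)=\sum_c\tr(PY_cQY_c^\top)-\frac1N\tr(PAQA^\top)=q^2N^2\ip X{(\cD-\cL-\cC)X}.
\]
Moreover,
\[
\cR_{\rm dec}=\frac{(1-\kappa)q^2N^2}2\sum_h\ip{X_h}{\cD X_h},\qquad \cR_{\rm bal}=\frac{\kappa Hq^2N^2}2\sum_ht_h^2 .
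\]
Hence $\lambda L=\frac12\|\tilde\Xi-\Xi^\circ\|_F^2-q^2N^2\Psi$, and the lemma holds with no error.

Cross-entropy equals $\log N+\ell_{\rm AM}(z,c)+\rho(z)$, where $\rho(z)=\log\big(N^{-1}\sum_ce^{z[c]-\bar z}\big)$ and $\bar z$ is the mean entry of $z$. The function $\rho$ is convex, vanishes together with its gradient at $0$, and has derivatives of orders two to four bounded by absolute constants. Therefore
\begin{equation}\label{eq:scaled}
\lambda L=\mathrm{const}+\frac12\|\tilde\Xi-\Xi^\circ\|_F^2-q^2N^2\Psi+\sum_{(a,b)\in\Omega}\lambda\rho\big(\tilde f(a,b)/\lambda\big).
\end{equation}
We have $\|\Xi^\circ\|_F\le N$. On any region $\|\tilde\Xi\|_F\le N^C$, the last sum and its first four derivatives are at most $N^{O(1)}/\lambda$. The sum is nonnegative, so the minimizer in $\tilde\Xi$ lies in such a region. The Hessian in $\tilde\Xi$ is at least the identity. By the implicit function theorem, $\lambda\Xi^\star-\Xi^\circ$ and its first three derivatives are at most $N^{O(1)}/\lambda$. Substituting into \eqref{eq:scaled} and taking $C_0$ large proves the lemma.
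\end{proof}

\subsection{Properties of the Sample}

A diagonal Gram entry involves one training example, whereas an off-diagonal entry involves two. This leads to the weighted norm
\[
\|X\|_*^2=\|X-\diag X\|^2+q^{-1}\|\diag X\|^2,\qquad \|X\|\le\|X\|_*\le q^{-1/2}\|X\|,
\]
with inner product $\ip\cdot\cdot_*$. Since $\Pi$ commutes with $\diag$, it is also an orthogonal projection for this inner product. Let
\[
\eps=C\sqrt{\frac{\log N}{q^2N}} .
\]
As $\kappa H\ge1$, Assumption \ref{as} gives $\eps\lesssim\sqrt\vt$. We take $\vt_0$ small enough that $\eps\le1/10$.

\begin{lemma}[The good event]\label{lem:data}
With probability at least $1-1/N$, the following hold.
\begin{enumerate}
\item[(a)] $\cD$ multiplies each off-diagonal entry by a number in $[1-\eps,1+\eps]$, and each diagonal entry by a number in $q^{-1}[1-\eps\sqrt q,1+\eps\sqrt q]$. In particular,
$|\ip X{\cD X'}-\ip X{X'}_*|\le\eps\|X\|_*\|X'\|_*$.
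\item[(b)] $0.9\|X^\perp\|_*^2\le\ip X{\cL X}\le3\|X^\perp\|_*^2$ for all pairs $X$.
\item[(c)] $\|\tilde A^2\|\le3/\sqrt N$, and $|\Omega|/(qN^2)\in[1-\eps,1+\eps]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The multipliers in (a) are $\mathrm{Bin}(N,q^2)/(q^2N)$ off the diagonal and $\mathrm{Bin}(N,q)/(q^2N)$ on it. Chernoff's inequality and a union bound give (a) and the bound on $|\Omega|$. They also show that the entries of $AA^\top$ are at most $2q^2N$ off the diagonal and $2qN$ on it. Thus
\[
\|\tilde A^2\|^2=\frac{\tr((AA^\top)^2)}{q^4N^5}\le\frac{4q^4N^4+4q^2N^3}{q^4N^5}\le\frac8N .
\]

For (b), write
\[
\ip X{\cL X}=\frac1{2q^2N^2}\sum_c\|D_c(T_c^\top PT_c-Q)D_c\|_F^2 .
\]
The summands are independent PSD forms. Each vanishes on $\cM$ and is at most $2\|X\|_*^2/(q^2N)$.

Let $X\perp\cM$, and let $\bar P,\bar Q$ be the averages of $P,Q$ under conjugation by the $T_c$. Then $\bar Q=-\bar P$, so
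\[
\frac1{2N^2}\sum_c\|T_c^\top PT_c-Q\|_F^2=\frac{\|P\|_F^2+\|Q\|_F^2+2\|\bar P\|_F^2}{2N}\in\big[\|X\|^2,2\|X\|^2\big].
\]
Apply this separately to the diagonal and off-diagonal parts of $X$, whose entries survive the mask with probabilities $q$ and $q^2$. It follows that $\mathbb E\ip X{\cL X}\in[\|X\|_*^2,2\|X\|_*^2]$ on $\cM^\perp$.

The matrix Chernoff inequality \citep{tropp} applies to a sum of independent PSD matrices of dimension $d$, each of norm at most $B$. If the mean has spectrum in $[1,2]$, the sum has spectrum in $[0.9,3]$ except with probability $2de^{-1/(CB)}$. Here $d\le2N^2$ and $1/B=q^2N/2\ge(\log N)/(2\vt)$, which proves (b).
\end{proof}

By \eqref{eq:f1} and part (c), all embeddings satisfy
\begin{equation}\label{eq:center}
\sum_h\|\cC X_h\|^2\le\|\cC I\|^2\le9/N .
\end{equation}

\subsection{Proof of Proposition \ref{prop:mech}}\label{ap:mech}

For families $F=(F_c)_c$ use the inner product $[F,F']=N^{-2}\sum_c\tr(F_c^\top F'_c)$, with norm $|F|$. Then $|T|=1$, and the left side of \eqref{eq:mse} is $|(\lambda/q)F-T|^2$. Let $(\cE F)_c=\sum_hP_hF_cQ_h$. Since $0\preceq\sum_hP_h\otimes Q_h\preceq\sum_hP_h\otimes I=I$, the operator $\cE$ is self-adjoint with $0\preceq\cE\preceq I$.

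By Lemma \ref{lem:reduce}, $(\lambda/q)F$ differs from $\cE\bar Y/q$ by at most $1/(qN^2)$ in norm. Also $|\cE(Y-\bar Y)/q|^2\le2/(qN)\lesssim\delta$. It therefore suffices to bound $|\cE Y/q-T|^2$.

\paragraph{Step 1: The Output Has Norm at Most About One.} Using $\cE^2\preceq\cE$, $\cL\succeq0$ and Lemma \ref{lem:data}(a),
\[
\frac{|\cE Y|^2}{q^2}\le\frac{[Y,\cE Y]}{q^2}=\sum_h\ip{X_h}{(\cD-\cL)X_h}\le(1+\eps)\sum_h\|X_h\|_*^2 .
\]
Since $\|X_h\|_*^2\le\|M_h\|^2+t_h^2/q+\|X_h^\perp\|^2/q$, alignment and balance bound this by $1+C\delta$.

\paragraph{Step 2: The Output Correlates with the Table.} As $M_h$ commutes with $T_c$,
\[
(\cE T)_c=T_c\sum_hM_h^2+\sum_h(P_h-M_h)T_cQ_h+\sum_hM_hT_c(Q_h-M_h).
\]
Each $(cx,x)$ entry of the first term equals $\sum_h\|M_h\|^2\ge1-\delta$. Its inner product with $Y/q$ is thus at least $(1-\eps)(1-\delta)$. By \eqref{eq:f2}, its transpose, and alignment, each of the other two terms has norm at most $\delta\sqrt{2q}$. Since $|Y/q|\le\sqrt{2/q}$, we get
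\[
[\cE Y/q,T]=[Y/q,\cE T]\ge1-C\delta .
\]

Expanding the square proves \eqref{eq:mse}. By Markov's inequality, the error vector has norm at most $1/4$ for all but $C\delta N^2$ pairs. Such pairs have margin at least $1/2$, and the test set has at least $0.45N^2$ elements. \qed

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

\paragraph{Scales.} Set
\[
\varphi=\kappa\eps+N^{-1/2},\qquad s=\frac{\sqrt\vt}H,\qquad \eta=\frac\varphi{\sqrt s}.
\]
Assumption \ref{as} gives $\kappa H\eps^2\lesssim\vt$ and $H/N\le\vt/H\le\kappa\vt$. Hence
\begin{equation}\label{eq:scales}
\eta^2\lesssim\kappa\sqrt\vt,\qquad N^{-1/2}\le\kappa\sqrt\vt,\qquad \frac H{\sqrt N}\le\sqrt\vt,\qquad s\le q,\qquad q\sqrt N\ge1 .
\end{equation}
Call a quantity \emph{negligible} if it is $O(\kappa\vt^{1/4})$. Each of $\eta^2$, $\kappa\eta$, $\kappa\eps$, $N^{-1/2}$, $H/N$, $\kappa Hs$ and $\kappa H/\sqrt N$ is negligible.

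\paragraph{Step 1: Second-Order Conditions.} Let $W_h$ be the $2N\times2r$ block-diagonal matrix with blocks $U_h,V_h$, so that $X_h=W_hW_h^\top$. A family $\Delta=(\Delta_h)$ of the same shape is tangent if $\sum_h\Delta_hW_h^\top$ is antisymmetric. The geodesic in this direction has initial acceleration $\ddot W_h=-(\sum_j\Delta_j\Delta_j^\top)W_h$. Differentiating \eqref{eq:energy} twice along it gives
\begin{equation}\label{eq:hess}
\Hess\Psi[\Delta]=\sum_h\ip{\dot X_h}{\cB\dot X_h}+2\sum_h\ip{\cB X_h-\Lambda}{\Delta_h\Delta_h^\top},
\end{equation}
where $\dot X_h=\Delta_hW_h^\top+W_h\Delta_h^\top$ and $\Lambda$ is the symmetric part of $\sum_h(\cB X_h)X_h$. By \eqref{eq:sosp}, Lemma \ref{lem:reduce} and $q^2N\ge2$,
\begin{equation}\label{eq:hessbd}
\Hess\Psi[\Delta]\le\frac2N\sum_h\|\Delta_h\|^2\qquad\text{for all tangent }\Delta .
\end{equation}

Since $r>N$, the matrix $U_h$ has a unit null vector $z$. Perturbing only $U_h$, by $yz^\top$ for any $y$, is tangent and has $\dot X=0$. The same applies to $V_h$. Thus \eqref{eq:hessbd} yields
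\[
\Gamma_h:=N^{-1}I+\Lambda-\cB X_h\succeq0 .
\]
By definition $\tau(\Lambda)=\sum_h\ip{\cB X_h}{X_h}$. So for any PSD pairs $X_h'$ that sum to $I$,
\begin{equation}\label{eq:compare}
0\le\sum_h\ip{\Gamma_h}{X'_h}=\frac1N+\sum_h\ip{\cB X_h}{X_h-X_h'} .
\end{equation}

\paragraph{Step 2: Balance.} Take $X_h'=I/H$. Since $\ip I{\cB I}\ge-3/\sqrt N-\kappa H$, we obtain $\sum_h\ip{X_h}{\cB X_h}\ge-2\kappa$. On the other hand, Lemma \ref{lem:data} and $\ip{X_h}{\cC X_h}\ge0$ give
\begin{align*}
\ip{X_h}{\cB X_h}&\le-0.9\|X_h^\perp\|_*^2+1.1\kappa\big(\|X_h^\perp\|_*^2+\|M_h\|^2+t_h^2/q\big)-\kappa Ht_h^2\\
&\le1.1\kappa\|M_h\|^2-\kappa Ht_h^2/2 .
\end{align*}
Summing over $h$,
\begin{equation}\label{eq:balance}
\sum_ht_h^2\le\frac7H\le7\vt q,\qquad\text{and so}\qquad\sum_h\|M_h\|_*^2\le2 .
\end{equation}

\paragraph{Step 3: Alignment.} Take $X_h'=M_h$ and let $\mu^2=\sum_h\|X_h^\perp\|_*^2$. We have $\tau(X_h^\perp)=0$, $\cL M_h=0$ and $\ip{M_h}{X_h^\perp}_*=0$. By Lemma \ref{lem:data}, \eqref{eq:center} and \eqref{eq:balance},
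\[
0\le\sum_h\ip{\Gamma_h}{M_h}\le\frac1N-0.9\mu^2+1.1\kappa\mu^2+2\kappa\eps\mu+\frac{3\mu}{\sqrt N}\le\varphi^2-\frac{\mu^2}2+3\varphi\mu .
\]
Consequently
\begin{equation}\label{eq:align}
\mu\lesssim\varphi=\eta\sqrt s,\qquad\sum_h\ip{\Gamma_h}{M_h}\lesssim s\eta^2 .
\end{equation}
In particular $\mu/\sqrt q\lesssim\eta$ and $\mu\sqrt H\lesssim\eta$.

\paragraph{Step 4: The Escape Directions.} Every eigenspace of $M_j$ is a real representation of $G$. Split it into orthogonal irreducible subspaces. This gives
\[
M_j=\sum_{i:\,j(i)=j}p_iE_i ,
\]
where the $E_i\in\cM$ belonging to one head are mutually orthogonal projections that sum to $I$. A real irreducible representation has dimension at most $2\sqrt N$, so the constant diagonal of $E_i$ is at most $2/\sqrt N$.

Keep only the indices with $p_i\ge s$. Unless stated otherwise, sums over $i$ run over the kept indices of all heads, and $j$ stands for $j(i)$. Write $W_j=X_j^{1/2}O_j$, with $O_j$ block diagonal and $O_jO_j^\top=I$. Define
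\[
R_i=E_iX_j^{1/2},\qquad \Delta^i_h=\one_{h=j}E_iO_j-R_iW_h,\qquad K^i_h=\Delta^i_hW_h^\top=R_i(\one_{h=j}I-X_h).
\]
Since $\sum_hK_h^i=0$, the family $\Delta^i$ is tangent. We have $\Delta_j^i=E_i(I-X_j)O_j$, and
\begin{equation}\label{eq:dd}
\Delta_h^i\Delta_h^{i\top}=R_iX_hR_i^\top\quad(h\ne j),\qquad \sum_h\Delta_h^i\Delta_h^{i\top}=E_i(I-X_j)E_i\preceq E_i .
\end{equation}
Thus $\sum_{i,h}\|\Delta^i_h\|^2\le H$. Summing \eqref{eq:hessbd} over $i$, we find
\begin{equation}\label{eq:sum}
\underbrace{\sum_{i,h}\ip{\dot X^i_h}{\cB\dot X^i_h}}_{\rm(I)}+2\underbrace{\sum_{i,h}\ip{\cB X_h-\Lambda}{\Delta^i_h\Delta_h^{i\top}}}_{\rm(II)}\le\frac{2H}N,\qquad \dot X_h^i=K_h^i+K_h^{i\top}.
\end{equation}

We compare $R_i$ with its invariant counterpart $\bar R_i=\sqrt{p_i}E_i$. The difference $Z_i=R_i-\bar R_i$ satisfies
\[
Z_i\big(X_j^{1/2}+\sqrt{p_i}I\big)=E_i(X_j-p_iI)=E_iX_j^\perp .
\]
As $p_i\ge s$, this implies
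\begin{equation}\label{eq:Z}
\sum_i\|Z_i\|^2\le\mu^2/s\lesssim\eta^2 .
\end{equation}
Let $\Theta=\sum_iE_iX_j^\perp E_i$. Then $\|\Theta\|\le\sum_h\|X_h^\perp\|\le\mu\sqrt H\lesssim\eta$, and
\begin{equation}\label{eq:R}
\sum_iR_i^\top R_i\preceq I,\qquad\sum_i\bar R_i^2\preceq I,\qquad\sum_iR_iR_i^\top\preceq I+\Theta .
\end{equation}

\paragraph{Step 5: Lower Bound for (I).} Put $\bar K^i_h=\bar R_i(\one_{h=j}I-M_h)$ and $S^i_h=\bar K_h^i+\bar K_h^{i\top}\in\cM$. We have
\[
K_h^i-\bar K_h^i=Z_i(\one_{h=j}I-X_h)-\bar R_iX_h^\perp,\qquad\sum_h(\one_{h=j}I-X_h)^2\preceq2I .
\]
By \eqref{eq:Z} and \eqref{eq:R},
\[
\sum_{i,h}\|K_h^i\|^2\le2,\qquad\sum_{i,h}\|K_h^i-\bar K_h^i\|^2\lesssim\eta^2 .
\]
If $K=E_iK$, then $K(x,x)^2\le E_i(x,x)\|Ke_x\|_2^2$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:diag}
\|\diag K\|^2\le\frac2{\sqrt N}\|K\|^2,\qquad\|K+K^\top\|_*\lesssim\|K\|,
\end{equation}
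where the second bound uses $q\sqrt N\ge1$. This applies to both $K^i_h$ and $K_h^i-\bar K_h^i$. We now treat the four parts of $\cB$.

\emph{The Laplacian.} As $S_h^i\in\cM$, Lemma \ref{lem:data}(b) and \eqref{eq:diag} give
\[
\sum_{i,h}\ip{\dot X_h^i}{\cL\dot X_h^i}\le3\sum_{i,h}\|\dot X_h^i-S_h^i\|_*^2\lesssim\eta^2 .
\]

\emph{The degree operator.} By Lemma \ref{lem:data}(a),
\[
\sum_{i,h}\ip{\dot X_h^i}{\cD\dot X_h^i}\ge(1-\eps)\sum_{i,h}\|\dot X_h^i\|^2\ge\sum_{i,h}\|S_h^i\|^2-C(\eps+\eta).
\]

\emph{The trace.} Since $|\tau(X)|\le\|\diag X\|$, \eqref{eq:diag} gives $\kappa H\sum_{i,h}\tau(\dot X_h^i)^2\lesssim\kappa H/\sqrt N$.

\emph{The centering.} For $\dot X=K+K^\top$ we have $|\ip{\dot X}{\cC\dot X}|\le\|\dot X\tilde A\|^2\le2\|K\tilde A\|^2+2\|\tilde AK\|^2$. Moreover,
\begin{align*}
\sum_{i,h}K_h^{i\top}K_h^i&\preceq\sum_{h,k}(\one_{h=k}I-X_h)X_k(\one_{h=k}I-X_h)=\sum_h(X_h-X_h^2)\preceq I,\\
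\sum_{i,h}K_h^iK_h^{i\top}&\preceq2\sum_iR_iR_i^\top\preceq2(I+\Theta).
\end{align*}
The total contribution is therefore $O(\|\tilde A^2\|(1+\|\Theta\|))=O(N^{-1/2})$.

Collecting the four estimates,
\begin{equation}\label{eq:I}
{\rm(I)}\ge\kappa\sum_{i,h}\|S_h^i\|^2-O(\kappa\vt^{1/4}).
\end{equation}

\paragraph{Step 6: Lower Bound for (II).} We first eliminate the multiplier $\Lambda$. Write
\[
\cB X_h-\Lambda=(\cB X_j-\Lambda)+(\cB X_h-\cB X_j),
\]
and recall that $\cB X_j-\Lambda\succeq-\Gamma_j$. By \eqref{eq:dd} and \eqref{eq:align}, the first bracket contributes at least
\[
-\sum_i\ip{\Gamma_j}{E_i}\ge-\frac1s\sum_h\ip{\Gamma_h}{M_h}\ge-C\eta^2 .
\]
The second bracket vanishes for $h=j$. By \eqref{eq:dd}, it contributes $\sum_h\ip{\cB X_h}{B_h}$, where
\[
B_h=\sum_iR_iX_hR_i^\top-\sum_{i:\,j(i)=h}R_iR_i^\top .
\]
The invariant counterpart of $B_h$ is
\[
\bar B_h=\sum_ip_iE_iM_hE_i-\sum_{i:\,j(i)=h}p_iE_i\in\cM .
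\]
We claim that
\begin{equation}\label{eq:B}
\sum_h\|B_h-\bar B_h\|^2\lesssim\eta^2,\qquad\sum_h\|B_h\|^2\lesssim1 .
\end{equation}
Indeed,
\[
B_h-\bar B_h=\sum_i\bar R_iX_h^\perp\bar R_i+\sum_i\big(\bar R_iX_hZ_i^\top+Z_iX_h\bar R_i\big)+\sum_iZ_iX_hZ_i^\top-\sum_{i:\,j(i)=h}E_iX_h^\perp E_i .
\]
Consider the squared norm of each of the four sums, added over $h$. By \eqref{eq:f2} and \eqref{eq:R}, the first and last give at most $\mu^2$. The second gives at most $4\sum_i\|Z_i\|^2$, by \eqref{eq:f2} and $\sum_hX_h^2\preceq I$. By \eqref{eq:f1}, the third gives at most $\|Z\|^2$, where $Z=\sum_iZ_iZ_i^\top$. From \eqref{eq:R} we have $0\preceq Z\preceq4I+2\Theta$, so
\[
\|Z\|^2\le4\tau(Z)+2\|Z\|\|\Theta\| .
\]
With \eqref{eq:Z} this gives $\|Z\|\lesssim\eta$. Finally, $\sum_h\|\bar B_h\|^2\le4$ by \eqref{eq:f1}. This proves \eqref{eq:B}.

By Lemma \ref{lem:data}(a), we may write $\cD X_h=M_h+(q^{-1}-1)t_hI+\Upsilon_h$, with $\|\Upsilon_h\|\le2q^{-1/2}\|X_h^\perp\|_*+\eps\|M_h\|_*$. So $\sum_h\|\Upsilon_h\|^2\lesssim\eta^2+\eps^2$, and
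\[
\cB X_h=\kappa M_h+\kappa\Upsilon_h-\cL X_h-\cC X_h-\kappa(H+1-q^{-1})t_hI .
\]
We pair each term with $B_h$ and sum over $h$.
\begin{itemize}
\item The first term gives $\kappa\sum_h\ip{M_h}{\bar B_h}+O(\kappa\eta)$, and the second gives $O(\kappa\eta+\kappa\eps)$.
\item Since $\cL\bar B_h=0$, the third has absolute value at most $3\sum_h\|X_h^\perp\|_*\|B_h-\bar B_h\|_*\lesssim\mu\eta/\sqrt q\lesssim\eta^2$.
\item The fourth is $O(N^{-1/2})$, by \eqref{eq:center}.
\item For the fifth, \eqref{eq:R} gives $\tau(B_h)\le t_h-\sum_{i:\,j(i)=h}p_i\tau(E_i)\le s$, because the discarded eigenvalues are less than $s$. As $0\le H+1-q^{-1}\le H$ and $\sum_ht_h=1$, this term contributes at least $-\kappa Hs$.
\end{itemize}
Therefore
\begin{equation}\label{eq:II}
{\rm(II)}\ge\kappa\sum_ip_i\sum_{h\neq j}\ip{M_h-M_j}{E_iM_hE_i}-O(\kappa\vt^{1/4}).
\end{equation}

\paragraph{Step 7: The Cancellation.} Fix $i$, and write $p=p_i$ and $E=E_i$. Since $EM_j=pE$, we have $\|S_j^i\|^2=4p(1-p)^2\tau(E)$. For $h\ne j$,
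\begin{align*}
\|S_h^i\|^2&=2p\,\tau(EM_h^2)+2p\|EM_hE\|^2,\\
\ip{M_h-M_j}{EM_hE}&=\|EM_hE\|^2-p\,\tau(EM_h).
\end{align*}
Drop the nonnegative terms $\|EM_hE\|^2$ and define
\[
m_i=4p(1-p)^2\tau(E)+2\sum_{h\ne j}\big(p\,\tau(EM_h^2)-p^2\tau(EM_h)\big).
\]
Then \eqref{eq:sum}, \eqref{eq:I} and \eqref{eq:II} give $\sum_im_i\le C\vt^{1/4}$.

The same formula defines $m_i$ for the discarded indices. For these, $m_i\le6p_i\tau(E_i)$, so together they add at most $6Hs=6\sqrt\vt$. The sum over \emph{all} indices is
\[
4\sum_j\tau\big(M_j(I-M_j)^2\big)+2\sum_{h\ne j}\big(\tau(M_jM_h^2)-\tau(M_j^2M_h)\big).
\]
The last sum is antisymmetric in $(h,j)$ and vanishes. Hence $\sum_j\tau(M_j(I-M_j)^2)\lesssim\vt^{1/4}$. By Cauchy--Schwarz and $\sum_j\tau(M_j)=1$,
\[
1-\sum_j\|M_j\|^2=\sum_j\tau\big(M_j(I-M_j)\big)\lesssim\vt^{1/8}.
\]
This is specialization. Balance is \eqref{eq:balance}, and alignment follows from $\mu^2\lesssim s\eta^2\lesssim q\sqrt\vt$.

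Finally, a second-order stationary point of $L$ has $\Xi=\Xi^\star$. At such a point $\Hess J$ is a Schur complement of $\Hess L$, so it is PSD. Thus \eqref{eq:sosp} holds, and Proposition \ref{prop:mech} completes the proof. \qed

\section{Proofs for the Training Dynamics}\label{ap:dyn}

\subsection{Proof of Corollary \ref{cor:conv}}

(i) The parameter manifold and $L$ are real analytic, and by \eqref{eq:scaled} the sublevel sets of $L$ are compact. By {\L}ojasiewicz's theorem \citep{loj}, every gradient trajectory converges to a critical point.

We use the following result of \citep{lee}. For a $C^1$ map of a manifold with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply it to the time-one map of the flow. The initialization has a density, so the limit almost surely has PSD Hessian. Theorem \ref{thm:main} applies.

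(ii) We use the following guarantee from \citep{cb}. Suppose that the pullbacks of a function under a second-order retraction have Lipschitz gradients and Hessians on balls of a fixed radius. Then, with probability at least $1-\beta$, perturbed Riemannian gradient descent visits a point with Hessian $\succeq-\zeta$. The number of gradient evaluations is polynomial in the Lipschitz constants, the initial objective gap, $1/\zeta$, and the logarithms of the dimension and $1/\beta$.

Take the polar retraction and $\zeta=\beta=1/N$. By Lemma \ref{lem:reduce}, the objective gap and the first three derivatives of $\lambda J$ are $N^{O(1)}$ on the compact embedding manifold. The point visited satisfies \eqref{eq:sosp}, so Theorem \ref{thm:main} and Proposition \ref{prop:mech} apply. \qed

\subsection{Proof of Proposition \ref{prop:plateau}}

\paragraph{Step 1: The Embeddings Barely Move.} Since $L$ decreases, \eqref{eq:scaled} gives $\|\tilde\Xi\|_F\le N^{O(1)}$ along the flow. Consequently
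\[
\partial_t\tilde\Xi=-\lambda\big(\tilde\Xi-\Xi^\circ+O(N^C/\lambda)\big),\qquad\|\partial_t(U,V)\|_F\le N^C/\lambda .
\]
Throughout the stated interval, $(U,V,\tilde\Xi)$ is therefore within $N^{O(1)}\lambda^{-1/2}$ of $(U(0),V(0),\Xi^\circ(0))$. From now on $U,V$ denote the initial embeddings. For $C_0$ large, and up to a shift that does not depend on $c$, the logits $\lambda F_c$ are entrywise within $N^{-10}$ of
\[
g_c=\sum_hP_hY_cQ_h=\frac{Y_c}H+\sum_hP_h^\circ Y_cQ_h^\circ .
\]
Here $P_h^\circ=P_h-I/H$ and $Q_h^\circ=Q_h-I/H$, and we used $\sum_hP_h^\circ=\sum_hQ_h^\circ=0$.

\paragraph{Step 2: Training Accuracy.} For a fixed unit vector $y$, the variable $y^\top P_hy$ has the $\mathrm{Beta}(r/2,(H-1)r/2)$ law. Concentration, polarization and a union bound show that, with probability $1-o(1)$,
\begin{equation}\label{eq:entries}
\max_{h,x,x'}\big(|P_h^\circ(x,x')|+|Q_h^\circ(x,x')|\big)\lesssim\frac1H\sqrt{\frac{\log N}r}.
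\end{equation}
Each $Y_c$ has at most $N$ nonzero entries. So every entry of $g_c-Y_c/H$ is $O(N\log N/(Hr))=o(1/H)$, and all training pairs are classified correctly.

\paragraph{Step 3: Test Accuracy.} Fix $(a,x^{-1})$ and condition on its being a test pair. Its label $c_0$ has $\xi_{c_0,x}=0$. Fix $k$, and choose $k$ further classes $c_1,\dots,c_k$ with $\xi_{c_l,x}=0$, looking only at $(\xi_{c,x})_c$. These exist with probability $1-o(1)$.

Let $\mathbf v_{x'}\in\R^{Hr}$ be row $x'$ of $V$, with blocks $\mathbf v_{h,x'}$. Let $w_{a'}$ be the projection of $(P_h(a,a')\mathbf v_{h,x})_h$ onto $\mathbf v_x^\perp$. Then
\begin{equation}\label{eq:lin}
g_{c_l}(a,x)=\sum_{x'\ne x}\xi_{c_l,x'}\,w_{c_lx'}^\top\mathbf v_{x'},\qquad 0\le l\le k .
\end{equation}

The number $\|w_{a'}\|_2^2$ is the variance of $h\mapsto P_h(a,a')$ under the probability weights $Q_h(x,x)=(1+o(1))/H$. Hence
\[
\|w_{a'}\|_2^2=\frac{1+o(1)}H\sum_hP_h^\circ(a,a')^2\lesssim\frac{\log N}{H^2r}.
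\]
Given row $a$ of $U$, the sum $\sum_{a'\ne a}P_h(a,a')^2$ is $P_h(a,a)(1-P_h(a,a))$ times a $\mathrm{Beta}((N-1)/2,(Hr-N)/2)$ variable. With probability $1-o(1)$, it follows that
\[
\sigma^2:=\sum_{a'}\|w_{a'}\|_2^2\ge\frac N{CH^2r},\qquad\max_{a'}\|w_{a'}\|_2^2=o(q\sigma^2).
\]
The variables $\xi_{c_l,x'}$ with $x'\ne x$ are independent of $U$, $V$ and the choice of classes. By Chebyshev's inequality, with probability $1-o(1)$, the coefficient arrays in \eqref{eq:lin} have squared norms $(1+o(1))q\sigma^2$. Their pairwise inner products are at most $(q+o(1))q\sigma^2$ in absolute value.

Now condition on $U$, $\mathbf v_x$ and $\Omega$. The other rows of $V$ form a uniform orthonormal frame in $\mathbf v_x^\perp$. So the quantities \eqref{eq:lin} are linear statistics of a Haar orthogonal matrix. For Haar $O\in\mathrm O(d)$ and any matrices $B$ with $\|B\|_F^2=d$, the law of $\tr(BO)$ tends to $\mathcal N(0,1)$ as $d\to\infty$ \citep{ddn}. Divide \eqref{eq:lin} by $\sqrt{q\sigma^2/(Hr-1)}$, which is at least $N^{-3}$ for large $N$. By the Cram\'er--Wold device, every subsequential limit is a centered Gaussian vector with unit variances and correlations at most $1/2$.

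The error $N^{-10}$ of Step 1 vanishes on this scale. The probability that $c_0$ is predicted at some time in the interval is therefore asymptotically at most the probability that coordinate $0$ of such a Gaussian vector is largest. By Slepian's inequality, the maximum of the other $k$ coordinates tends to infinity in probability as $k\to\infty$, uniformly over these covariances. Thus the expected fraction of test pairs that are ever classified correctly in the interval is $o(1)$. Markov's inequality finishes the proof. \qed

\end{document}
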